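# Minimax mean estimation with unreplicated matrix-variate data and arbitrary sample-wise dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hornstein, Fan, Shedden and Zhou showed that generalized least squares (GLS) can be carried out from a single $n\times m$ matrix with covariance $A\otimes B$, provided that $A^{-1}$ and $B^{-1}$ are sparse and well conditioned. We remove both sparsity conditions and every condition on the sample-wise covariance $B\succ0$. Our estimator solves two convex programs. It approaches the oracle GLS estimator whenever $n\|A\|_2=o(m)$ and a fixed fraction of the effects are no larger in order than the oracle standard error. For Gaussian data we determine the minimax rate of this approximation, in root mean square and in maximum norm. The second rate contains a term $n\|A\|_1/m$. As a result, when only the spectrum of $A$ is bounded, oracle accuracy for every variable is possible up to $n\approx\sqrt m$ and no further. We also treat subgaussian data, estimate the covariance of all sample contrasts without centering bias, and obtain test statistics that are calibrated even for fixed $n$.

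*Keywords:* two-group comparison, generalized least squares, Kronecker covariance, robust regression, minimax rates

## 1 Introduction

Differential expression studies compare the means of $m$ genes across $n$ samples. Unplanned correlation among the samples makes ordinary least squares (OLS) inefficient and its test statistics unreliable (Efron, 2009; Allen and Tibshirani, 2012). GLS repairs both problems, but its weights must be learned from the one available matrix, whose columns are also dependent.

Hornstein et al. (2019) studied this problem for data with mean $D\beta$, sample-wise covariance $B$ and gene-wise covariance $A$. Their Theorems 3 and 4 assume that both spectra are bounded away from $0$ and $\infty$. They also assume that the numbers of nonzero off-diagonal precision entries satisfy

$$|A^{-1}|_{0,\rm off}=o\Big(\frac{n}{\log(m\vee n)}\Big),\qquad |B^{-1}|_{0,\rm off}=o\Big(\frac{m}{\log(m\vee n)}\wedge\frac{n_{\min}^2}{\|B\|_1^2}\Big),\tag{1}$$

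where $n_{\min}$ is the smaller group size. For sparse mean differences, their Theorem 4 gives

$$\|\widehat B^{-1}-B^{-1}\|_2\lesssim\Big(\sqrt{\frac{\log(m\vee n)}{m}}+\frac{\|B\|_1}{n_{\min}}\Big)\sqrt{|B^{-1}|_{0,\rm off}\vee1},\tag{2}$$

$$\max_j\|\widehat\beta_j-\beta_j\|_2\lesssim\sqrt{\log m}\,\|(D^TB^{-1}D)^{-1}\|_2^{1/2}.\tag{3}$$

Three difficulties remain. First, the assumptions exclude a strong batch effect in $B$, and they exclude an autoregressive $A$ when $m\ge n$. Second, OLS also attains the order in (3) when the spectrum of $B$ is bounded, so (3) does not show that the efficiency of GLS has been recovered. Third, estimated weights depend on the columns to which they are applied, and the cost of this dependence has not been quantified.

### 1.1 Our approach and contributions

We estimate the GLS weights directly. Among all weights that give unbiased estimates of the effects, we choose those that make the $m$ estimates smallest in a robust loss. A change of variables removes $B$ from the analysis of this program.

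Let $\gamma^{\rm or}$ be the GLS estimate of the effect vector $\gamma$ computed with the true $B$. Let $\sigma^2$ be the design effect and $b$ a fixed quantile of $|\gamma_1|,\dots,|\gamma_m|$, so that $b=0$ for sparse $\gamma$. For Gaussian data with $\log m\lesssim n\le cm/\|A\|_2$, Theorem 2 gives

$$\frac{\|\widehat\gamma-\gamma^{\rm or}\|_2}{\sqrt m}\lesssim(\sigma+b)\sqrt{\frac{n\|A\|_2}{m}},\qquad \|\widehat\gamma-\gamma^{\rm or}\|_\infty\lesssim(\sigma+b)\Big(\sqrt{\frac{n\|A\|_2\log m}{m}}+\frac{n\|A\|_1}{m}\Big)$$

for every $B\succ0$ and every design, with constants that depend on neither. Theorem 5 shows that the first bound is minimax for all $b\ge0$, and the second for all $b\ge\sigma$. Theorem 3 replaces (2), on the space of contrasts, by a bound with no sparsity factor and no term $\|B\|_1/n_{\min}$.

### 1.2 Related work

The closest work is Hornstein et al. (2019), which builds on the Gemini estimator of Zhou (2014). Franks et al. (2021) obtain near-optimal rates for Kronecker covariance factors when the mean is known. McKennan and Nicolae (2022) allow an unknown mean and correlated samples, but require the sample-wise covariance to be a combination of known matrices and the noise to be independent across genes.

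Several of our ingredients are borrowed. Viewing GLS as a regression of the OLS estimate on the residuals goes back to Rao (1967). The RUV-inverse method of Gagnon-Bartsch et al. (2013) learns unstructured GLS weights from genes known to be null. Sun et al. (2012) and Wang et al. (2017) replace known nulls by a robust regression across genes. The latter prove oracle efficiency for a fixed number of strong factors, sparse effects, and noise that is independent across genes.

For $A=I$ and Gaussian data, our change of variables produces a regression with oblivious outliers. At a known scale, the Euclidean rate in that case is due to d'Orsi et al. (2021), and we follow their use of well-spread subspaces to obtain curvature. Our coordinatewise analysis adapts the leave-one-out method of El Karoui et al. (2013). Letting the robustness scale diverge for non-Gaussian noise follows Sun et al. (2020). What is new here is the treatment of dependent genes at an unknown scale, the maximum-norm rate, and the lower bound that matches it.

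### 1.3 Notation and organization

For a matrix, $\|\cdot\|_2$ is the operator norm and $\|\cdot\|_1$ is the largest absolute column sum. For $x\in\mathbb R^m$, $q_\alpha(x)$ is the $\lceil\alpha m\rceil$th smallest of $|x_1|,\dots,|x_m|$, and $x_S$ is the restriction of $x$ to $S$. Scalar functions act on vectors coordinatewise, and $e_j$ is the $j$th coordinate vector.

Section 2 gives the model and algorithm, Section 3 the results, and Section 4 the remaining questions. All proofs are in the Supplement.

## 2 Models and methods

**The model.** We observe

$$X=D\beta+B^{1/2}ZA^{1/2}\in\mathbb R^{n\times m}.\tag{4}$$

The design $D\in\mathbb R^{n\times k}$ is known and has rank $k<n$. The matrices $\beta\in\mathbb R^{k\times m}$, $B\succ0$ and $A=(a_{jl})\succeq0$ are unknown. The entries of $Z$ are independent with mean zero, variance one and $\psi_2$ norm at most $K$. The target is $\gamma=\beta^T\delta$ for a given $\delta\ne0$. In a two-group comparison, $D$ holds the group indicators and $\delta=(1,-1)^T$.

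Let $\mathcal W=\{w\in\mathbb R^n:D^Tw=\delta\}$, so that $X^Tw$ is unbiased for $\gamma$ whenever $w\in\mathcal W$. The oracle weights, oracle estimator and design effect are

$$w^*=B^{-1}D(D^TB^{-1}D)^{-1}\delta,\qquad\gamma^{\rm or}=X^Tw^*,\qquad\sigma^2=w^{*T}Bw^*=\delta^T(D^TB^{-1}D)^{-1}\delta.$$

Throughout, we put

$$p=n-k,\qquad N=p+\log m,\qquad\epsilon=\sqrt{\|A\|_2N/m}.$$

### 2.1 Robust weighting method

For a scale $\tau>0$, define

$$\widehat w_\tau\in\arg\min_{w\in\mathcal W}\sum_{j=1}^m\sqrt{\tau^2+(X^Tw)_j^2},\qquad\widehat\gamma_\tau=X^T\widehat w_\tau.\tag{5}$$

---
**Algorithm 1: GLS by robust weighting**

Input: $X$, $D$, $\delta$, a level $\alpha\in(0,1)$ and a multiplier $\kappa$.
Output: $\widehat w$, $\widehat\gamma$.

1. **Compute pilot weights.** Take $\widetilde w\in\arg\min_{w\in\mathcal W}\|X^Tw\|_1$.
2. **Select the scale.** Set $\widehat q=q_\alpha(X^T\widetilde w)$. Let $\widehat\tau$ be the smallest integer power of $2$ that is at least $\kappa\widehat q$.
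3. **Estimate the effects.** Return $\widehat w=\widehat w_{\widehat\tau}$ and $\widehat\gamma=X^T\widehat w$. If $\widehat q=0$, use $\widehat w=\widetilde w$.

---

### 2.2 Covariance estimates and test statistics

For inference, we suppose that an upper bound $s\ge1$ on the number of nonzero effects is available. Let $m\widehat\sigma^2$ be the sum of the $m-s$ smallest values of $\widehat\gamma_j^2$.

Let $\mathcal V=\operatorname{span}(\mathcal W)$. In the two-group case this is the space of all sample contrasts, $\{x:\sum_ix_i=0\}$. Each $x\in\mathcal V$ is uniquely $t\widehat w+y$ with $D^Ty=0$, and we estimate $x^TBx$ by

$$\widehat B(x)=t^2\widehat\sigma^2+\|X^Ty\|_2^2/m.$$

Let $H$ be the orthogonal projection of $\mathbb R^m$ onto $\{X^Ty:D^Ty=0\}$. The test statistics are

$$T_j=\frac{\widehat\gamma_j}{\widehat\sigma\sqrt{mH_{jj}/p}}.$$

## 3 Theoretical results

Fix $0<\alpha<\alpha'<1$ and $\bar a\ge1$. We use two assumptions, neither of which involves $B$.

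**(B1)** $\bar a^{-1}\le a_{jj}\le\bar a$ for all $j$, and $\epsilon\le c_0$ for a sufficiently small constant $c_0$.

**(B2)** One of the following cases holds.

- **(G)** $Z$ is Gaussian and $\kappa=1$.
- **(S)** $\|A\|_2\le\Lambda_0$, $\kappa=(m/N)^{1/4}$, and $\alpha>1-c_*K^{-4}$ for the absolute constant $c_*$ of Lemma S4.

The constants $c_0,c,C$ depend only on $\bar a,\alpha,\alpha'$, and in case (S) also on $K,\Lambda_0$.

### 3.1 Weighting at a fixed scale

Put

$$h(\tau)=\Big(\frac1m\sum_j\gamma_j^2\wedge\tau^2\Big)^{1/2},\qquad\omega(\tau)=\sigma+h(\tau),\qquad r_2(\tau)=\omega(\tau)\,\epsilon,$$

$$r_\infty(\tau)=\begin{cases}r_2(\tau)\sqrt{\log m}+\dfrac Nm\min\big\{\tau\|A\|_1,\ h(\tau)\sqrt{m\|A\|_2}\big\}&\text{in case (G)},\\[2mm] \|A^{1/2}\|_1\,r_2(\tau)\sqrt{\log m}+\dfrac Nm\,\tau\|A^{1/2}\|_1^2&\text{in case (S)}.\end{cases}$$

**Theorem 1.** *Fix $\alpha_0\in(0,1)$ and $c_1>0$, and let the constants depend on these as well. Suppose (B1) and (B2) hold, and let $\tau\ge c_1\kappa(\sigma+q_{\alpha_0}(\gamma))$ be deterministic. With probability at least $1-Cm^{-7}$,*

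$$\widehat w_\tau^TB\widehat w_\tau\le\sigma^2+Cr_2(\tau)^2,\qquad\frac{\|\widehat\gamma_\tau-\gamma^{\rm or}\|_2}{\sqrt m}\le Cr_2(\tau),\qquad\|\widehat\gamma_\tau-\gamma^{\rm or}\|_\infty\le Cr_\infty(\tau).$$

The proof is in Section B.

### 3.2 Rates of convergence for Algorithm 1

**Theorem 2.** *Suppose (B1) and (B2) hold. Let $B\succ0$ and $\beta$ be arbitrary, and set $b=q_{\alpha'}(\gamma)$ and $\tau^*=\kappa(\sigma+b)$. With probability at least $1-Cm^{-2}$:*

**(I)** $\ \widehat w^TB\widehat w\le\sigma^2+Cr_2(\tau^*)^2\ $ *and* $\ m^{-1/2}\|\widehat\gamma-\gamma^{\rm or}\|_2\le Cr_2(\tau^*)$.

**(II)** $\ \|\widehat\gamma-\gamma^{\rm or}\|_\infty\le Cr_\infty(\tau^*)$.

*In particular, in case (G),*

$$\frac{\|\widehat\gamma-\gamma^{\rm or}\|_2}{\sqrt m}\le C(\sigma+b)\epsilon,\qquad\|\widehat\gamma-\gamma^{\rm or}\|_\infty\le C(\sigma+b)\Big(\epsilon\sqrt{\log m}+\frac{N\|A\|_1}{m}\Big).\tag{6}$$

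The proof is in Section C.

**Remarks.** In case (G), suppose that $b=O(\sigma)$, $\|A\|_1=O(1)$ and $n=o(m)$. Then (6) gives, with probability tending to one,

$$\|\widehat\gamma-\gamma\|_\infty\le(1+o(1))\,\sigma\sqrt{2\max_ja_{jj}\,\log m}.$$

This is the oracle bound with its leading constant, whatever the conditioning of $B$. Since $\alpha'$ is arbitrary in case (G), 99% of the effects may be nonzero and arbitrarily large. Taking $\delta$ to be a coordinate vector covers each group mean, with $b$ then a quantile of that mean vector.

In case (S), we always have $r_2(\tau^*)\le C(\sigma+b)(N/m)^{1/4}$. The Gaussian rate $r_2(\tau^*)\le C\sigma\epsilon$ holds if $\gamma$ has at most $\sqrt{Nm}$ nonzero entries, or if $\|\gamma\|_2=O(\sigma\sqrt m)$.

If the graph of $B^{-1}$ has no isolated vertex, then (1) forces $n=o(m/\log m)$, and the assumptions of Hornstein et al. imply (B1). Their results can still be better when $b\gg\sigma$ or $n\gtrsim m$, and the two methods can be combined. Our proof gives $\|\widehat\gamma-\gamma^{\rm or}\|_\infty\le Cr_\infty(\widehat\tau)$ and $\omega(\widehat\tau)\le C\widehat\tau$. Given upper bounds on the norms of $A$, this provides a computable radius $R\ge\|\widehat\gamma-\gamma^{\rm or}\|_\infty$. Clip any other estimate $\check\gamma_j$ to $[\widehat\gamma_j-R,\widehat\gamma_j+R]$. The interval contains $\gamma_j^{\rm or}$, so the result lies within $\min\{|\check\gamma_j-\gamma^{\rm or}_j|,2R\}$ of it.

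### 3.3 Covariance estimation and calibration

We now fix the scale of the Kronecker factors by $\operatorname{tr}A=m$.

**Theorem 3.** *Suppose (B1) and (B2) hold, $\operatorname{tr}A=m$, and $|\operatorname{supp}\gamma|\le s\le c_0m$. Let*

$$r_B=\epsilon\big(1+\kappa\sqrt{s/m}\big)+\frac sm\log\frac{em}s.$$

*With probability at least $1-Cm^{-2}$,*

$$\Big|\frac{\widehat\sigma^2}{\sigma^2}-1\Big|\le Cr_B,\qquad\sup_{x\in\mathcal V\setminus\{0\}}\Big|\frac{\widehat B(x)}{x^TBx}-1\Big|\le Cr_B.$$

Let $X_j$ be the $j$th column of $X$, and let $\mathrm{RSS}_j=\min_\theta(X_j-D\theta)^TB^{-1}(X_j-D\theta)$. The oracle statistic is $T_j^{\rm or}=\gamma_j^{\rm or}/(\sigma\sqrt{\mathrm{RSS}_j/p})$. For Gaussian data with $\gamma_j=0$, it has exactly the $t_p$ distribution.

**Corollary 4.** *Under the conditions of Theorem 3, in case (G), with probability at least $1-Cm^{-2}$ and for all $j$,*

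$$|T_j-T_j^{\rm or}|\le C\Big(r_B|T_j^{\rm or}|+\epsilon\sqrt{\log m}+\frac Nm\min\big\{\|A\|_1,\sqrt{s\|A\|_2}\big\}\Big).$$

Both proofs are in Section D.

**Remarks.** For a chain graph, (2) has order $\sqrt{n\log m/m}+n^{-1/2}$. For bounded $\|A\|_2$ and $s\log m\le\sqrt{Nm}$, our rate is $\sqrt{N/m}$ for every $B$. It tends to zero even when $n$ is fixed.

The whole of $B$ cannot be estimated in relative error without further structure. In the Gaussian two-group model, add $1_n\mu^T$ to the mean, with $\mu\sim\mathcal N(0,tA)$. This leaves $\gamma$ unchanged and produces the same law as replacing $B$ by $B+t1_n1_n^T$.

### 3.4 Lower bounds

Fix $D$ and $\delta$. Let $\mathcal P(\sigma,b,\Lambda,L)$ consist of the Gaussian models (4) with design effect $\sigma^2$ and

$$q_{\alpha'}(\gamma)\le b,\qquad\tfrac12\le a_{jj}\le2,\qquad\|A\|_2\le\Lambda,\qquad\|A\|_1\le L.$$

Since $\|A\|_2\le\|A\|_1\le\sqrt{2m\|A\|_2}$, the relevant range is $\Lambda\le L\le\sqrt{\Lambda m}$.

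**Theorem 5.** *Let $\sigma>0$, $b\ge0$, $2\le\Lambda\le\sqrt m$ and $\Lambda\le L\le\sqrt{\Lambda m}$. Put $\bar p=p\wedge(m/\Lambda)$ and $\bar\epsilon=\sqrt{\Lambda\bar p/m}$. There are $c>0$ and $m_0$, depending only on $\alpha'$, such that the following holds for $m\ge m_0$. For every estimator $\check\gamma$, each event below has probability at least $1/4$ under some member of $\mathcal P(\sigma,b,\Lambda,L)$:*

**(I)** $\ m^{-1/2}\|\check\gamma-\gamma^{\rm or}\|_2\ge c(\sigma+b)\bar\epsilon$.

**(II)** $\ \|\check\gamma-\gamma^{\rm or}\|_\infty\ge c\{(\sigma+b)\bar\epsilon\sqrt{\log m}+bL\bar p/m\}$.

**(III)** $\ \|\check\gamma-\gamma\|_\infty\ge c\{\sigma\sqrt{\log m}+b\bar\epsilon\sqrt{\log m}+bL\bar p/m\}$.

The proof is in Section E.

**Remarks.** Let $\log m\le p\le cm/\Lambda$ and $b\ge\sigma$. Then both bounds in (6) are sharp, and the minimax rate for estimating $\gamma$ itself in maximum norm is

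$$\sigma\sqrt{\log m}+b\sqrt{\frac{\Lambda p\log m}m}+\frac{bLp}m.$$

Algorithm 1 attains it without knowing $\sigma,b,\Lambda$ or $L$.

For $b\asymp\sigma$, a root mean square distance $o(\sigma)$ from the oracle is attainable exactly when $\Lambda p=o(m)$. A maximum distance $o(\sigma\sqrt{\log m})$ is attainable exactly when, in addition, $Lp=o(m\sqrt{\log m})$. If only the spectrum of $A$ is bounded, then $L\asymp\sqrt m$ and this threshold becomes $p=o(\sqrt{m\log m})$.

## 4 Conclusion

Oracle GLS performance needs no model for the dependence among samples. Its cost is governed by the ratio of samples to genes, the dependence among genes, and the size of a typical effect.

Some questions remain open. Our lower bound for the term involving $\|A\|_1$ matches the upper bound only when $b\gtrsim\sigma$. We do not claim that the additional factors in case (S), or the dependence on $s$ in Theorem 3, are optimal. We also do not estimate $A$ or the dependence graphs, for which the sparse methods of Zhou (2014) and Hornstein et al. (2019) remain relevant.

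---

# Supplement

## Outline

Section A removes $B$ from the problem and collects concentration bounds. Sections B and C prove Theorems 1 and 2. Section D proves Theorem 3 and Corollary 4, and Section E proves Theorem 5. In the upper bounds, $c_0$ is chosen after all other constants.

## A Preliminary results

Let $z$ have independent, centered, unit-variance coordinates with $\psi_2$ norms at most $K$. We use the following published results, in which $c$ and $C$ are absolute.

- **(F1)** $\|y^Tz\|_{\psi_2}\le CK\|y\|_2$ for fixed $y$ (Vershynin, 2018, §2.6).
- **(F2)** For a fixed matrix $F$, $|z^TFz-\operatorname{tr}F|\le CK^2(\|F\|_F\sqrt t+\|F\|_2t)$ with probability at least $1-2e^{-t}$ (Rudelson and Vershynin, 2013).
- **(F3)** Let $\phi$ be a seminorm with $\phi(x)\le R\|x\|_2$, and let $\zeta$ be standard Gaussian. Then $\phi(z)\le CK(\mathbb E\phi(\zeta)+R\sqrt t)$ with probability at least $1-2e^{-t}$. This is Talagrand's comparison inequality (Vershynin, 2018, §8.6).
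- **(F4)** If $\phi$ is $R$-Lipschitz and $\zeta$ is standard Gaussian, then $\mathbb P(|\phi(\zeta)-\mathbb E\phi(\zeta)|>t)\le Ce^{-ct^2/R^2}$. For convex $\phi$, the same holds for any vector with independent coordinates in $[-1,1]$ (Ledoux, 2001).
- **(F5)** For a centered Gaussian vector $\zeta$, a fixed $y$ and any norm, $\|y+\zeta\|$ stochastically dominates $\|\zeta\|$ (Anderson, 1955).

Let $u=B^{1/2}w^*/\sigma$, and let the columns of $U\in\mathbb R^{n\times p}$ be an orthonormal basis of $B^{1/2}\ker D^T$. Define

$$\xi=A^{1/2}Z^Tu,\qquad G=A^{1/2}Z^TU,\qquad Y=[\xi,G],\qquad g=\gamma+\sigma\xi.$$

We write $G_j\in\mathbb R^p$ for the $j$th row of $G$.

**Lemma S1.** *The columns of $[u,U]$ are orthonormal, and $\gamma^{\rm or}=g$. The map $v\mapsto w=w^*-B^{-1/2}Uv$ is a bijection from $\mathbb R^p$ onto $\mathcal W$, and*

$$X^Tw=g-Gv,\qquad w^TBw=\sigma^2+\|v\|_2^2.$$

*In case (G), $Z^Tu$ is independent of $G$.*

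*Proof.* The vector $Bw^*$ lies in the column space of $D$. Hence $w^{*T}By=0$ for $y\in\ker D^T$, which says $U^Tu=0$. The columns of $B^{-1/2}U$ are a basis of $\ker D^T$. The remaining claims follow from (4). ∎

**Lemma S2.** *Each of the following holds with probability at least $1-Cm^{-8}$.*

*(a) For a fixed diagonal $\Gamma$ with $\|\Gamma\|_2\le1$, we have $\|Y^T\Gamma Y-\operatorname{tr}(\Gamma A)I\|_2\le Cm\epsilon$. In particular, $\|Y\|_2\le C\sqrt m$.*

*(b) For fixed $y\in\mathbb R^m$, we have $\|G^Ty\|_2\le C\sqrt m\,\epsilon\|y\|_2$.*

*(c) For a fixed probability vector $\pi\in\mathbb R^m$, every unit $x$ admits a decomposition $Yx=f'+f''$ with $\sum_j\pi_j(f'_j)^6\le C$ and $\|f''\|_2\le C\sqrt m\,\epsilon$.*

*Proof.* For a fixed unit $x$, we have $Yx=A^{1/2}z$ with $z=Z^T[u,U]x$. By (F1), $z$ has independent, centered, unit-variance coordinates with $\psi_2$ norms at most $CK$. The unit sphere of $\mathbb R^{p+1}$ has a $1/4$-net of size at most $9^{p+1}$. The supremum over the sphere of a seminorm, or of the absolute value of a quadratic form, is at most twice its maximum over the net. So it suffices to prove each bound for fixed $x$ with failure probability $2e^{-t}$, where $t=CN$.

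For (a), apply (F2) to $F=A^{1/2}\Gamma A^{1/2}$. Here $\|F\|_2\le\|A\|_2$ and $\|F\|_F^2\le\|A\|_F^2\le\bar am\|A\|_2$, so the deviation is at most $Cm(\epsilon+\epsilon^2)$.

For (b), (F1) gives $|y^TA^{1/2}z|\le C\sqrt{N\|A\|_2}\,\|y\|_2$.

For (c), use the seminorm

$$\phi(f)=\inf_{f=f'+f''}\Big\{\Big(\sum_j\pi_j(f_j')^6\Big)^{1/6}+\frac{\|f''\|_2}{\sqrt m\,\epsilon}\Big\}.$$

Taking $f'=0$ gives $\phi(A^{1/2}z)\le\|z\|_2/\sqrt N$. Taking $f''=0$ gives $\mathbb E\phi(A^{1/2}\zeta)\le(15\bar a^3)^{1/6}$. Now (F3) gives $\phi(Yx)\le C$. ∎

**Lemma S3.** *Fix $J$ with $|J|\ge\alpha_0m$. There are constants $\eta,c>0$, depending also on $\alpha_0$, such that with probability at least $1-Cm^{-8}$, for all $v$ and all $S$ with $|S|\le\eta m$,*

$$\|(Gv)_{J\setminus S}\|_2^2\ge\eta m\|v\|_2^2,\qquad\|(Gv)_J\|_1\ge cm\|v\|_2.$$

*Proof.* Let $\|v\|_2=1$. Lemma S2(a) gives $\|(Gv)_J\|_2^2\ge(\alpha_0/\bar a-C\epsilon)m$. Part (c) with uniform $\pi$, together with Hölder's inequality, gives

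$$\|(Gv)_S\|_2\le|S|^{1/3}\|f'\|_6+\|f''\|_2\le C\sqrt m\,(\eta^{1/3}+\epsilon).$$

The first claim follows for small $\eta$ and $c_0$. Since $\|Gv\|_2\le C\sqrt m$, at most $\eta m$ coordinates exceed $C/\sqrt\eta$ in absolute value. Taking these as $S$ gives $\|(Gv)_J\|_1\ge\eta^{3/2}m/C$. ∎

## B Proof of Theorem 1

Write $h=h(\tau)$, $\omega=\omega(\tau)$ and $\bar\gamma_j=|\gamma_j|\wedge\tau$. By (B1), $\kappa\ge1$. Hence $\sigma+q_{\alpha_0}(\gamma)\le C\tau$ and $\omega\le C\tau$. By Lemma S1, $\widehat\gamma_\tau=g-G\widehat v$, where $\widehat v$ minimizes

$$F(v)=\frac\tau m\sum_j\sqrt{\tau^2+(g-Gv)_j^2}.$$

We have $\nabla F(v)=-G^T\psi(g-Gv)/m$, where $\psi(x)=x(1+x^2/\tau^2)^{-1/2}$ satisfies

$$|\psi(x)|\le|x|\wedge\tau,\qquad\psi'(x)=(1+x^2/\tau^2)^{-3/2}\in(0,1],\qquad|\psi''(x)|\le3(|x|\wedge\tau)/\tau^2.\tag{S1}$$

The proof uses $O(m)$ events, each with failure probability at most $Cm^{-8}$.

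### B.1 Curvature

Let $J$ index the $\lceil\alpha_0m\rceil$ smallest values of $|\gamma_j|$. If $\|v\|_2\le\tau$, then $\|(g-Gv)_J\|_2\le C\tau\sqrt m$. So all but at most $\eta m$ of these coordinates are bounded by $C\tau/\sqrt\eta$, and $\psi'\ge c$ on them. Lemma S3 yields

$$\nabla^2F(v)\succeq cI\qquad\text{for all }\|v\|_2\le\tau.\tag{S2}$$

### B.2 The gradient at the oracle weights

We claim that $\|\nabla F(0)\|_2\le C\omega\epsilon$.

In case (G), $\|\psi(g)\|_2\le\sqrt mh+\sigma\|\xi\|_2\le C\sqrt m\,\omega$. The claim follows from Lemma S2(b), applied conditionally on $g$.

In case (S), write $\psi(g)=\psi(\gamma)+\sigma\Gamma\xi+R(\xi)$, where $\Gamma=\operatorname{diag}(\psi'(\gamma_j))$ and

$$R_j(x)=\psi(\gamma_j+\sigma x)-\psi(\gamma_j)-\sigma\psi'(\gamma_j)x.$$

Lemma S2(b) gives $\|G^T\psi(\gamma)\|_2\le Cm\epsilon h$. The vector $G^T\Gamma\xi$ is an off-diagonal block of $Y^T\Gamma Y$, so its norm is at most $Cm\epsilon$. By (S1), $R_j$ is $\sigma$-Lipschitz, and Taylor's theorem gives

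$$R_j(x)^2\le C\frac{\sigma^4}{\tau^4}x^4(\bar\gamma_j+\sigma|x|)^2\le C\frac{\sigma^4}{\tau^4}(\sigma^2+\bar\gamma_j^2)(1+x^6).$$

Decompose $\xi=f'+f''$ by Lemma S2(c), with $\pi_j\propto\sigma^2+\bar\gamma_j^2$. Then

$$\|R(\xi)\|_2\le\|R(f')\|_2+\sigma\|f''\|_2\le C\sqrt m\,(\omega\sigma^2/\tau^2+\sigma\epsilon).$$

Since $\sigma^2/\tau^2\le C\kappa^{-2}\le C\epsilon$ and $\|G\|_2\le C\sqrt m$, the claim follows.

Set $\varrho=C_1\omega\epsilon$ with $C_1$ large. For small $c_0$ we have $\varrho\le\tau$. By (S2) and the claim, $F>F(0)$ on the sphere of radius $\varrho$. By convexity and (S2), the minimizer is unique and

$$\|\widehat v\|_2\le\varrho.\tag{S3}$$

Lemma S1 and $\|G\|_2\le C\sqrt m$ now give the first two assertions.

### B.3 Leaving out one direction

Let $d\in\mathbb R^m$ be a fixed unit vector such that $Zd$ is independent of $Z(I-dd^T)$. Coordinate vectors always qualify, and every unit vector qualifies in case (G). Put $a=A^{1/2}d$, $\zeta=u^TZd$ and $W=U^TZd$. We show that

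$$|W^T\widehat v|\le C\omega\epsilon\sqrt{\log m}+C\frac Nm\,|a^T\psi(\widehat\gamma_\tau)|.\tag{S4}$$

The quantities $G'=G-aW^T$ and $g'=g-\sigma\zeta a$ are functions of $Z(I-dd^T)$. Define $F'$ like $F$, using $(g',G')$. Let $v'$ be its minimizer of least norm over the deterministic ball $\|v\|_2\le\varrho$. Then $v'$ is independent of $W$. By (F1) and (F2), with probability at least $1-Cm^{-8}$,

$$\|W\|_2\le C\sqrt N,\qquad|\zeta|\le C\sqrt{\log m},\qquad|W^Tv'|\le C\varrho\sqrt{\log m}.$$

Let $x=g-Gv'$, $x'=g'-G'v'$ and $\Delta=\|\widehat v-v'\|_2$. Since $x-x'=(\sigma\zeta-W^Tv')a$,

$$\|x-x'\|_2\le C\omega\sqrt{\|A\|_2\log m}.\tag{S5}$$

By (S3), $\widehat v$ lies in the ball, so $\langle\nabla F'(v'),v'-\widehat v\rangle\le0$. Together with (S2) and $\nabla F(\widehat v)=0$, this gives

$$c\Delta^2\le\langle\nabla F(v'),v'-\widehat v\rangle\le\Delta\,\|\nabla F(v')-\nabla F'(v')\|_2.$$

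Moreover,

$$m\big(\nabla F'(v')-\nabla F(v')\big)=G^T\big(\psi(x)-\psi(x')\big)+W\,a^T\psi(x'),$$

$$|a^T\psi(x')|\le|a^T\psi(\widehat\gamma_\tau)|+\|a\|_2\big(\|x-x'\|_2+C\sqrt m\,\Delta\big).$$

Using $\|W\|_2\|a\|_2\le C\sqrt m\,\epsilon$, we obtain

$$cm\Delta\le C\sqrt m\,\|x-x'\|_2+C\sqrt N\,|a^T\psi(\widehat\gamma_\tau)|+Cm\epsilon\Delta.$$

The last term is absorbed on the left. Now (S4) follows from (S5) and $|W^T\widehat v|\le|W^Tv'|+C\sqrt N\Delta$.

### B.4 The maximum norm

In case (S), apply (S4) with $d=e_l$ for each $l$, and call the resulting vectors $W_l$. We have $|a^T\psi(\widehat\gamma_\tau)|\le\tau\|A^{1/2}\|_1$ and $(G\widehat v)_j=\sum_l(A^{1/2})_{jl}W_l^T\widehat v$. This proves the third assertion in case (S).

In case (G), take $d=A^{1/2}e_j/\sqrt{a_{jj}}$ for each $j$. Then $(G\widehat v)_j=\sqrt{a_{jj}}\,W^T\widehat v$ and $a=Ae_j/\sqrt{a_{jj}}$. Thus $|a^T\psi(\widehat\gamma_\tau)|\le C\tau\|A\|_1$, which gives the first branch of the minimum in $r_\infty$.

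For the second branch, let $\mathcal R(y)$ be the unique minimizer of $\sum_j\sqrt{\tau^2+x_j^2}$ over $x\in y+\operatorname{col}(G)$. Put $\Psi(y)=\psi(\mathcal R(y))$. The map $\Psi$ is odd, and $G^T\Psi(y)=0$. Since $0<\psi'\le1$,

$$\|\Psi(y)-\Psi(y')\|_2^2\le\langle\Psi(y)-\Psi(y'),\mathcal R(y)-\mathcal R(y')\rangle=\langle\Psi(y)-\Psi(y'),y-y'\rangle.$$

So $\Psi$ is 1-Lipschitz. Given $G$, the variable $a^T\Psi(\sigma\xi)$ is therefore an odd, $\sigma\|A\|_2$-Lipschitz function of the standard Gaussian vector $Z^Tu$. By (F4),

$$|a^T\Psi(\sigma\xi)|\le C\sigma\|A\|_2\sqrt{\log m}.$$

Sections B.1 and B.2, applied with $\gamma=0$, give $\mathcal R(\sigma\xi)=\sigma\xi-Gv^0$ with $\|v^0\|_2\le\tau$. Because $|\psi(\gamma_j+x)-\psi(x)|\le2\bar\gamma_j$ for all $x$,

$$\|\psi(g-Gv^0)-\Psi(\sigma\xi)\|_2\le2\sqrt m\,h.$$

Hence $\|\nabla F(v^0)\|_2\le Ch$, and (S2) gives $\|\widehat v-v^0\|_2\le Ch$. It follows that $\|\psi(\widehat\gamma_\tau)-\Psi(\sigma\xi)\|_2\le C\sqrt m\,h$, and so

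$$\frac Nm|a^T\psi(\widehat\gamma_\tau)|\le C\frac Nm\,h\sqrt{m\|A\|_2}+C\sigma\epsilon^2\sqrt{\log m}.$$

Substituting in (S4) completes the proof. ∎

## C Proof of Theorem 2

**Lemma S4.** *There are constants $\theta>0$ and $\pi_0<\alpha$ such that, for all $j$, $y\in\mathbb R$ and $x\ne0$,*

$$\mathbb P\big(|y+(Yx)_j|\le\theta(|y|+\|x\|_2)\big)\le\pi_0.$$

*Proof.* We may take $\|x\|_2=1$. Put $V=y+(Yx)_j$.

In case (S), (F1) gives $\mathbb EV^4\le CK^4(\mathbb EV^2)^2$ with $C$ absolute. The Paley–Zygmund inequality then gives $\mathbb P(V^2>\mathbb EV^2/2)\ge c_*K^{-4}$ for an absolute $c_*>0$. Since $\mathbb EV^2\ge(|y|+1)^2/(2\bar a)$, we may take $\theta=1/(2\sqrt{\bar a})$ and $\pi_0=1-c_*K^{-4}$.

In case (G), let $R\ge1$ and $\theta\le1/4$. If $|y|>R$, the event forces $|(Yx)_j|\ge R/2$, which has probability at most $4\bar a/R^2$. If $|y|\le R$, the bound on the Gaussian density gives probability at most $2\theta(R+1)\sqrt{\bar a}$. Choose $R$, and then $\theta$, so that both are at most $\pi_0=\alpha/2$. ∎

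Set $\alpha_0=(\alpha-\pi_0)/4$ and $t_0=\sigma+q_{\alpha_0}(\gamma)$. Note that $t_0\le\sigma+b$.

**Lemma S5.** *With probability at least $1-Cm^{-8}$,*

$$\|X^T\widetilde w-\gamma\|_2\le C\sqrt m\,t_0,\qquad\theta t_0/2\le\widehat q\le C(\sigma+b).$$

*Proof.* Write $X^T\widetilde w=g-G\widetilde v$. Let $J$ be as in Section B.1, and put $y_j=\operatorname{sign}(\gamma_j)1\{j\notin J\}$. For every $v$,

$$\|g-Gv\|_1\ge\|\gamma_{J^c}\|_1-y^TGv+\|(Gv)_J\|_1-\|\gamma_J\|_1-\sigma\|\xi\|_1.$$

Also $\|g-G\widetilde v\|_1\le\|g\|_1\le\|\gamma\|_1+\sigma\|\xi\|_1$. Lemmas S2 and S3 therefore give

$$(c-C\epsilon)m\|\widetilde v\|_2\le2\|\gamma_J\|_1+2\sigma\|\xi\|_1\le Cmt_0.$$

Thus $\|\widetilde v\|_2\le C_2t_0$, and the first claim follows from $\|Y\|_2\le C\sqrt m$.

At least $\alpha'm$ genes have $|\gamma_j|\le b$. By the first claim, at most $(\alpha'-\alpha)m$ have pilot error above $Ct_0/\sqrt{\alpha'-\alpha}$. This gives the upper bound on $\widehat q$.

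For the lower bound, define

$$\phi(t)=1-\tfrac2\theta(|t|-\tfrac\theta2)_++\tfrac2\theta(|t|-\theta)_+,\qquad\Phi(v)=\frac1m\sum_j\phi\big((g-Gv)_j/t_0\big),$$

so that $1\{|t|\le\theta/2\}\le\phi(t)\le1\{|t|\le\theta\}$. Fix $v$ with $\|v\|_2\le C_2t_0$, and put $x=(\sigma,-v)$. All but at most $\alpha_0m$ genes satisfy $|\gamma_j|+\|x\|_2\ge t_0$. Lemma S4 gives $\mathbb E\Phi(v)\le\pi_0+\alpha_0$.

Write $g-Gv=\gamma+\|x\|_2A^{1/2}z$, with $z$ as in the proof of Lemma S2. As a function of $z$, $\Phi(v)$ is a difference of two convex functions, each $C\sqrt{\|A\|_2/m}$-Lipschitz. We claim that

$$\mathbb P\big(\Phi(v)>\pi_0+2\alpha_0\big)\le Ce^{-cm/\|A\|_2}=Ce^{-cN/\epsilon^2}.\tag{S6}$$

In case (G), this follows from (F4). In case (S), fix a small constant $\mu>0$. Let $\bar z$ be $z$ clipped to $[-R,R]$, with the constant $R$ large enough that $\mathbb E(z_l-\bar z_l)^2\le\mu$ for all $l$. Bernstein's inequality gives $\|z-\bar z\|_2^2\le2\mu m$ with probability at least $1-2e^{-cm}$. Replacing $z$ by $\bar z$ then changes both $\Phi(v)$ and its mean by at most $C\sqrt{\mu\Lambda_0}\le\alpha_0/4$. Applying (F4) to the two convex functions of $\bar z$ proves (S6).

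On the event $\|G\|_2\le C\sqrt m$, the function $\Phi$ is $C/t_0$-Lipschitz in $v$. Take a union bound over a $ct_0$-net of the ball $\|v\|_2\le C_2t_0$, which has size at most $C^p$. For small $c_0$, this gives $\Phi\le\pi_0+3\alpha_0<\alpha$ on the whole ball. Hence fewer than $\alpha m$ coordinates of $X^T\widetilde w$ lie in $[-\theta t_0/2,\theta t_0/2]$. ∎

*Proof of Theorem 2.* Work on the event of Lemma S5. We have $\widehat q=|(X^T\widetilde w)_j|$ for some $j$, so $\big|\widehat q-|\gamma_j|\big|\le C\sqrt m\,t_0$. Consequently,

$$\widehat q\in[\theta t_0/2,\ 2C\sqrt m\,t_0]\ \cup\ \bigcup_{j:\gamma_j\ne0}\big[2|\gamma_j|/3,\ 2|\gamma_j|\big].$$

Thus $\widehat\tau$ belongs to a deterministic set of at most $Cm$ powers of two, each at least $\theta\kappa t_0/2$. Apply Theorem 1 to all of them, with $c_1=\theta/2$. Its conclusions then hold at $\widehat\tau$ with probability at least $1-Cm^{-6}$.

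Finally, $\widehat\tau\le C\tau^*$. Both rates are nondecreasing in $\tau$ and satisfy $r(C\tau)\le Cr(\tau)$ for $C\ge1$. This proves (I) and (II). The bound (6) follows from $h(\tau^*)\le\tau^*$. ∎

## D Proof of Theorem 3 and Corollary 4

*Proof of Theorem 3.* For small $c_0$ we have $b=0$, and $r_B$ is small. Also $h(\tau^*)\le\kappa\sigma\sqrt{s/m}$. Write $\widehat\gamma=g-G\widehat v$. Theorem 2 gives

$$\|\widehat v\|_2+m^{-1/2}\|\widehat\gamma-g\|_2\le C\sigma r_B.\tag{S7}$$

Let $\operatorname{dist}(x)$ be the Euclidean distance from $x$ to the set of $s$-sparse vectors. This function is 1-Lipschitz, and $\sqrt m\,\widehat\sigma=\operatorname{dist}(\widehat\gamma)$. Since $\gamma$ is $s$-sparse,

$$\|\xi\|_2^2-\max_{|S|\le2s}\|\xi_S\|_2^2\ \le\ \operatorname{dist}(g)^2/\sigma^2\ \le\ \|\xi\|_2^2.$$

Lemma S2(a) gives $\|\xi\|_2^2=m(1+O(\epsilon))$. For $\xi'\sim\mathcal N(0,A)$ and $t=C\log(em/s)$,

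$$\mathbb E\max_{|S|\le2s}\|\xi'_S\|_2^2\le2st+\sum_j\mathbb E(\xi_j'^2-t)_+\le Cs\log(em/s).$$

By (F3), $\max_{|S|\le2s}\|\xi_S\|_2^2\le Cs\log(em/s)+C\|A\|_2\log m\le Cmr_B$. Together with (S7), this gives $\widehat\sigma=\sigma(1+O(r_B))$.

For $x=t\widehat w+B^{-1/2}Uz\in\mathcal V$, we have

$$x^TBx=t^2\sigma^2+\|z-t\widehat v\|_2^2,\qquad\widehat B(x)=t^2\widehat\sigma^2+\|Gz\|_2^2/m.$$

By (S7) and Lemma S2(a), both equal $(1+O(r_B))(t^2\sigma^2+\|z\|_2^2)$, uniformly in $(t,z)$. ∎

*Proof of Corollary 4.* The orthogonal complement of $\operatorname{col}(B^{-1/2}D)$ is $\operatorname{col}(U)$, so $\mathrm{RSS}_j=\|G_j\|_2^2$. Also $mH_{jj}=mG_j^T(G^TG)^{-1}G_j=(1+O(\epsilon))\|G_j\|_2^2$. Hence

$$T_j=(1+O(r_B))\Big(T_j^{\rm or}-\frac{\sqrt p\,G_j^T\widehat v}{\sigma\|G_j\|_2}\Big).$$

Let $C_3$ be a large constant. If $p\le C_3\log m$, the last fraction is at most $\sqrt p\,\|\widehat v\|_2/\sigma\le C\epsilon\sqrt{\log m}$ in absolute value. Otherwise, the $\chi^2_p$ tail bound gives $\|G_j\|_2^2\ge p/(2\bar a)$ for all $j$ with probability at least $1-m^{-2}$. We then apply Theorem 2(II), with $\tau^*=\sigma$ and $\sqrt m\,h(\sigma)\le\sigma\sqrt s$. ∎

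## E Proof of Theorem 5

It suffices to prove each summand of each bound separately. For each, we construct a prior that gives mass at least $0.95$ to $\mathcal P$ and under which the event has probability at least $0.4$.

### E.1 Reductions

**Copying genes.** Let $r=\lfloor\Lambda/2\rfloor$ and $M=\lceil m/r\rceil$. Split the genes into $M$ blocks with sizes between $r/2$ and $r$, and make the columns of $X$ identical within each block. This multiplies both norms of the gene-wise covariance by at most $r$. Averaging an estimator over blocks does not increase its maximum error, and increases its root mean square error by at most a factor $\sqrt2$.

We may therefore work with $M$ genes, subject to $\frac12\le a_{jj}\le2$ and

$$\|A\|_2\le2,\qquad\|A\|_1\le L':=L/r,\qquad\#\{j:|\gamma_j|>b\}\le(1-\alpha')M/2.\tag{S8}$$

Here $2m/\Lambda\le M\le8m/\Lambda$, $\log M\ge\frac12\log m$, $2\le L'\le2\sqrt M$ and $L'/M\ge L/(2m)$.

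Put $\nu=c_2b$ with $c_2$ small. If all but at most one of the effects are $\mathcal N(0,\nu^2)$, then Markov's inequality gives the last condition in (S8) with probability at least $0.99$.

**A family of sample-wise covariances.** Fix $w_0\in\mathcal W$, a basis $Q$ of $\ker D^T$, and a matrix $P$ such that $[w_0,Q,P]$ is invertible. For $\vartheta\in\mathbb R^p$, let

$$E_\vartheta=[(w_0-Q\vartheta)/\sigma,\ Q,\ P],\qquad B_\vartheta=(E_\vartheta E_\vartheta^T)^{-1}.$$

Then $E_\vartheta^TB_\vartheta E_\vartheta=I$. Hence $w^*=w_0-Q\vartheta$, and the design effect is $\sigma^2$. Observing $X$ is equivalent to observing

$$y=X^Tw_0=g+G\vartheta,\qquad G=X^TQ,\qquad X^TP.$$

Here $g=\gamma^{\rm or}=\gamma+\sigma\xi$, and the columns of $[\xi,G]$ are independent $\mathcal N(0,A)$ vectors.

**Diffuse priors.** Suppose $\vartheta\sim\mathcal N(0,t^2I)$ is independent of a pair $(V,S)$ whose law does not depend on $t$. Conditioning on $(V,S)$ gives

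$$d_{\rm TV}\big((V,\vartheta+S),(V,\vartheta)\big)\le\mathbb E\min\{1,\|S\|_2/t\}\to0\qquad(t\to\infty).\tag{S9}$$

The matrix $D^T[w_0,P]$ is invertible, so the mean of $X^TP$ can be chosen freely of $\gamma$. We give this mean and $\vartheta$ independent $\mathcal N(0,t^2)$ entries. By (S9), up to $o(1)$ in total variation, $X^TP$ is independent of the other variables and of $\gamma$. It acts only as auxiliary randomness, and we omit it.

### E.2 The terms involving $\bar\epsilon$

Take $A=I$ and $\gamma\sim\mathcal N(0,\nu^2I)$. With $H=GG^+$, where $G^+$ is the pseudoinverse,

$$y=(I-H)g+G(\vartheta+G^+g).$$

By (S9), up to $o(1)$ in total variation, the estimator is a function of $G$, $(I-H)g$ and independent randomness.

Condition on $G$, $(I-H)\gamma$, $(I-H)\xi$ and that randomness. Then $Hg\sim\mathcal N(0,(\sigma^2+\nu^2)H)$ and $H\gamma\sim\mathcal N(0,\nu^2H)$. Let $\zeta$ be standard Gaussian and independent of $G$. By (F5), for any norm, $\|\check\gamma-g\|$ stochastically dominates $\sqrt{\sigma^2+\nu^2}\,\|H\zeta\|$, and $\|\check\gamma-\gamma\|$ dominates $\nu\|H\zeta\|$.

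The law of $H\zeta$ is rotation invariant, and $\|H\zeta\|_2^2\sim\chi^2_{p\wedge M}$. A uniform unit vector in $\mathbb R^M$ has maximum norm at least $c\sqrt{\log M/M}$ with probability at least $0.9$. Thus, with probability at least $1/2$,

$$M^{-1/2}\|H\zeta\|_2\ge c\bar\epsilon,\qquad\|H\zeta\|_\infty\ge c\bar\epsilon\sqrt{\log m}.$$

### E.3 The term $\sigma\sqrt{\log m}$

Take $A=I$ and reveal $\vartheta$ to the estimator. Let $\lfloor(1-\alpha')M/2\rfloor$ effects be independent $\mathcal N(0,\sigma^2)$, and let the others be zero. Given the data, the former are independent normal variables with variance $\sigma^2/2$. By (F5), $\|\check\gamma-\gamma\|_\infty\ge c\sigma\sqrt{\log m}$ with probability at least $1/2$.

### E.4 The term $bL\bar p/m$

We correlate gene 1 weakly with every other gene, in proportion to that gene's effect. The sign of the proportionality will be confounded with $\vartheta$.

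Let $\lambda=c_3L'/M$ with $c_3$ small, so that $\lambda\sqrt M\le2c_3$. Draw independently a uniform sign $\iota$, standard normal variables $\chi_2,\dots,\chi_M$, and $\gamma_1\sim\mathcal N(0,t^2)$. For $l\ge2$, set $\gamma_l=\nu\chi_l$ and $a_l=\iota\lambda\chi_l$. Let

$$A=\begin{pmatrix}1&a^T\\a&I+aa^T\end{pmatrix}.$$

By Markov's inequality, $\|a\|_2\le1/3$ and $\|a\|_1\le L'/4$ with probability at least $0.99$. On this event the diagonal of $A$ lies in $[1,2]$, and

$$\|A\|_2\le(1+\|a\|_2)^2\le2,\qquad\|A\|_1\le1+2\|a\|_1\le L'.$$

For $l\ge2$ we can write

$$G_l=\iota\lambda\chi_lG_1+G_l',\qquad g_l=(\nu+\iota\sigma\lambda\xi_1)\chi_l+\sigma\xi_l',$$

where $(\xi_1,G_1)$ and the $(\xi'_l,G'_l)$ are independent standard Gaussian vectors. Condition on $(\iota,\xi_1,G_1)$, and put $\rho=1+\lambda^2\|G_1\|_2^2$. The $G_l$ are independent $\mathcal N(0,I+\lambda^2G_1G_1^T)$ vectors for either sign. Given $G_l$, the variable $\chi_l$ is normal with mean $\iota\lambda G_1^TG_l/\rho$ and variance $1/\rho$. Therefore $g_l=G_l^T\mu_\iota+z_l$, where the $z_l$ are independent $\mathcal N(0,s_\iota^2)$ variables, independent of $G_2,\dots,G_M$, and

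$$\mu_\iota=\frac{(\iota\nu+\sigma\lambda\xi_1)\lambda}{\rho}\,G_1,\qquad s_\iota^2=\sigma^2+\frac{(\nu+\iota\sigma\lambda\xi_1)^2}{\rho}.$$

The function $x\mapsto\frac12\log(\sigma^2+x^2/\rho)$ is $1/(2\sigma)$-Lipschitz, so $|\log(s_+/s_-)|\le\lambda|\xi_1|$. The Hellinger affinity of $\mathcal N(0,s_+^2)$ and $\mathcal N(0,s_-^2)$ is

$$\big(\cosh\log(s_+/s_-)\big)^{-1/2}\ge e^{-\lambda^2\xi_1^2/4}.$$

The two conditional laws of $z$ are thus within total variation distance $(1-e^{-M\lambda^2\xi_1^2/2})^{1/2}\le\lambda\sqrt M|\xi_1|$. Averaging shows that the two laws of $(\xi_1,G,z)$ are within distance $2c_3$.

Put $\vartheta'=\vartheta+\mu_\iota$ and $\gamma_1'=\gamma_1-G_1^T\mu_\iota$. Then

$$y_1=\gamma_1'+\sigma\xi_1+G_1^T\vartheta',\qquad y_l=z_l+G_l^T\vartheta'\quad(l\ge2).$$

So the data are the same function of $V=(\xi_1,G,z,\vartheta',\gamma_1')$ under both signs. By (S9), applied to $(\vartheta,\gamma_1)$, the two laws of $V$ are within total variation distance $2c_3+o(1)$. On the other hand,

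$$\gamma_1=\varphi(V)+\iota\Delta,\qquad\varphi(V)=\gamma_1'+\frac{\sigma\lambda^2\xi_1\|G_1\|_2^2}\rho,\qquad\Delta=\frac{\nu\lambda\|G_1\|_2^2}{1+\lambda^2\|G_1\|_2^2}.$$

If $|\check\gamma_1-\gamma_1|<\Delta$, then the sign of $\check\gamma_1-\varphi(V)$ equals $\iota$. No function of $V$ recovers $\iota$ with probability above $\frac12+c_3+o(1)$. Hence

$$\mathbb P\big(|\check\gamma_1-\gamma_1|\ge\Delta\big)\ge\tfrac12-c_3-o(1).$$

The same argument applies to $\gamma_1^{\rm or}=\varphi(V)+\sigma\xi_1+\iota\Delta$.

Finally, $\|G_1\|_2^2\ge cp\ge c\bar p$ with probability at least $0.99$. The quantity $\Delta$ is nondecreasing in $\|G_1\|_2^2$, and $\lambda^2\bar p\le\lambda^2M\le1$. On that event,

$$\Delta\ge c\nu\lambda\bar p\ge cbL\bar p/m.$$

Taking $c_3$ small and $t$ large completes the proof. ∎
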